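# The Price of Cost-Linear Deferral in Imbalanced Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage learning to defer, a router assigns each input to one of $p$ fixed experts. When one expert dominates, learned routers often miss the small regions where a specialist is better. The standard surrogate losses, and the margin adjustments proposed for this problem, are affine in the experts' costs. We determine the price of this property when some linear router selects a cheapest expert with margin $\rho$.

For Gaussian inputs and costs that depend on at most $\log p$ latent directions, the statistical query complexity of cost-linear methods is $p^{\widetilde\Theta(1/\rho)}$. The lower bound covers non-convex losses and arbitrary architectures. We give an algorithm that compares experts on the same example and runs in time $p^{\widetilde O(1/\sqrt\rho)}$, and we prove that this is optimal among all statistical query algorithms. For arbitrary inputs and many experts, cost-linear methods have complexity $p^{\Theta(1/\rho^2)}$, while a consistent convex surrogate with centered costs achieves $p^{O(1/\rho)}$. For two experts, the gap is between exponential and polynomial complexity.

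## 1. Introduction

A system with access to several models must decide which one answers each query. The first formulations of *learning to defer* train this decision jointly with a predictor (Cortes et al., 2016; Mozannar & Sontag, 2020). In the *two-stage* formulation of Mao et al. (2023), the experts are frozen and only the router is learned.

Cortes et al. (2026) identify *expert imbalance* as a central difficulty in this setting. A generalist is preferable on most inputs, and the router learns to select it everywhere. They convert the costs into a distribution over input-expert pairs and train with expert-dependent margins. They ask for a deferral algorithm that handles imbalance with sound guarantees.

Their algorithm, MILD, shares a property with the methods it aims to improve. Its objective is affine in the costs, so it depends only on each expert's mean cost at each input. Mean costs determine the optimal router, which makes the property look harmless. However, they do not reveal whether two experts fail together or separately. Does this information matter? If it does, how efficiently can a router be learned with it and without it?

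**Our contributions.** We show that discarding this information can square the exponent in the complexity of learning a router. Section 3 gives matching upper and lower bounds for *cost-linear* algorithms, a class that contains gradient training of MILD. In the hard instances a perfect router exists, yet such algorithms cannot efficiently approach its advantage over the dominant expert. We also show that the consistency guarantee stated for MILD fails for unequal margins. Section 4 gives two algorithms that use centered costs. The second is optimal among all statistical query algorithms. Table 1 summarizes the results, and Appendix A discusses related work.

**Table 1.** Statistical query complexity at small margin $\rho$, up to factors polynomial in the input dimension. Tildes hide factors of $\log(1/\rho)$ in the exponent.

| Inputs | Experts | Accuracy | Cost-linear | Unrestricted |
|---|---|---|---|---|
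| Gaussian, latent dimension $\le\log p$ | $p\ge1/\rho$ | $1/p$ | $p^{\widetilde\Theta(1/\rho)}$ | $p^{\widetilde\Theta(1/\sqrt\rho)}$ |
| Gaussian, latent dimension $1$ | $\lceil\rho^{-1/3}\rceil$ | small constant | $e^{\widetilde\Theta(\rho^{-2/3})}$ | $e^{\widetilde O(1/\sqrt\rho)}$ |
| Unit ball | $p\ge2^{1/\rho^2}$ | $1/p$ | $p^{\Theta(1/\rho^2)}$ | $p^{O(1/\rho)}$ |
| Unit ball | $2$ | $\sqrt\rho$ | $e^{\Omega(1/\sqrt\rho)}$ | $\mathrm{poly}(1/\rho)$ |

## 2. Preliminaries

An example is a pair $(x,c)$, where $x\in\mathbb R^n$ is the input and $c\in[0,1]^p$ lists the experts' costs. A router $h$ selects expert $k$ with probability $h_k(x)$. Its deferral loss is
$$\mathcal E(h)=\mathbb E\sum_k c_kh_k(x),$$
and $\mathcal E^*$ is the infimum over all routers. The *centered costs* are $\tilde c_k=c_k-\min_jc_j$. We write $[t]_+=\max(t,0)$. All implied constants are absolute.

**Separability.** A distribution is *$\boldsymbol\rho$-separable*, for $\boldsymbol\rho=(\rho_1,\dots,\rho_p)$, if there are scores $f(x,k)=\langle w_k,x\rangle+b_k$ with $\|w_k\|\le1$ and $|b_k|\le1$ such that, almost surely,
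$$\tilde c_j>0\quad\Longrightarrow\quad f(x,k)\ge f(x,j)+\rho_k\ \text{ for some }k.\tag{1}$$
For instance, (1) holds if on every example some cheapest expert $k$ leads all others by $\rho_k$. Under (1), the top-scoring expert is always a cheapest one, so $\mathcal E^*=\mathbb E\min_kc_k$. We write $\rho$ when all margins are equal, and assume $\rho\le1/2$. We study two classes.

- $\mathscr B(p,\boldsymbol\rho)$ consists of the $\boldsymbol\rho$-separable distributions with $\|x\|\le1$.
- $\mathscr G(p,r,\rho)$ consists of the $\rho$-separable distributions with $x\sim N(0,I_n/n)$ and *latent dimension* at most $r$. This means that an unknown subspace $U$ with $\dim U\le r$ contains every $w_k$, and the law of $c$ given $x$ depends only on the projection of $x$ onto $U$.

**Statistical queries.** A query is a function $\phi:\mathbb R^n\times[0,1]^p\to[-1,1]$ (Kearns, 1998). An algorithm of *complexity $T$* makes at most $T$ adaptive queries and receives each $\mathbb E\,\phi(x,c)$ up to an adversarial error of $1/T$. It also knows the distribution of $x$ exactly. It *learns to accuracy $\epsilon$* if, with probability at least $2/3$, it returns $h$ with $\mathcal E(h)\le\mathcal E^*+\epsilon$.

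## 3. Cost-Linear Deferral

We call an algorithm *cost-linear* if each of its queries is affine in $c$ for every fixed $x$.

### 3.1. Surrogate Losses

Consider an objective $\mathbb E\sum_k\bar c_k\,\ell(f_\theta,x,k)$ whose rewards $\bar c_k$ are affine in $c$. Its value and gradient are expectations of functions affine in $c$, whatever the loss $\ell$ and the model $f_\theta$. Training with approximate gradients is therefore cost-linear, as is model selection by the deferral loss. This covers the two-stage surrogates of Mao et al. (2023). It also covers MILD, for which
$$\bar c_k=\sum_{j\ne k}c_j,\qquad \ell(f,x,k)=\log\sum_j\exp\Big(\frac{f(x,j)-f(x,k)}{\rho_k}\Big).$$

Theorem 5.1 of Cortes et al. (2026) and its corollaries state a consistency bound for every $\boldsymbol\rho>0$. That statement is incorrect.

**Proposition 3.1.** *Let $p=2$ and $\rho_1\ne\rho_2$. There is a distribution on which the MILD risk attains its minimum over all scoring functions, and every minimizer has deferral loss greater than $\mathcal E^*$.*

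The proof is in Appendix B. Unequal margins move the target of the surrogate. The next result shows that restoring consistency would leave a more basic obstacle in place.

### 3.2. Theoretical Analysis

**A. Lower bounds.** We place no restriction on computation or on the form of the output.

**Theorem 3.2 (Lower bounds for cost-linear deferral).** *There are constants $\rho_0,\epsilon_0>0$ such that, for $\rho\le\rho_0$, a cost-linear algorithm needs complexity*

- *(a) $e^{\Omega(r/\rho)}$ to learn $\mathscr G(p,r,\rho)$ to accuracy $\rho^r$, for every $r\ge1$ and $p\ge3^r+1$ (for $r=1$, three experts suffice);*
- *(b) $e^{\Omega(\rho^{-2/3})}$ to learn $\mathscr G(p,1,\rho)$ to accuracy $\epsilon_0$, for $p\ge\rho^{-1/3}$;*
- *(c) $p^{\Omega(1/\rho^2)}$ to learn $\mathscr B(p,\rho)$ to accuracy $1/p$, for $p\ge2^{1/\rho^2}$;*
- *(d) $e^{\Omega(1/\sqrt\rho)}$ to learn $\mathscr B(2,\rho)$ to accuracy $\sqrt\rho$.*

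*The instances have binary costs and dimensions $O(r/\rho)$, $O(\rho^{-2/3})$, at most $p$, and $O(1/\rho)$, respectively.*

The proof is in Appendix C. Generalists have error close to $1/4$ and specialists have error close to $3/4$. The roles are reversed in hidden pockets of the input space. Outside the pockets, we vary how often the experts tie, in a way that cancels the low-frequency trace of the pockets in the mean costs. Ties never violate (1), so the distribution remains separable.

**B. Matching upper bounds.** The Gaussian lower bounds are tight up to logarithmic factors in the exponent.

**Theorem 3.3.** *For every $r$, a cost-linear algorithm learns $\mathscr G(p,r,\rho)$ to accuracy $\epsilon$ with complexity*
$$(p/\epsilon)^{O(\min\{1/\rho,\ (\epsilon\rho)^{-2/3}\})}.$$

The proof is in Appendix D. The bound matching Theorem 3.2(c) is Theorem 4.1(c) below.

## 4. Algorithms with Centered Costs

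A centered cost is nonnegative, and it vanishes wherever its expert is within the margin of the top score. Both algorithms exploit this fact.

### 4.1. A Consistent Convex Surrogate

For scores $g:\mathbb R^n\to\mathbb R^p$, define
$$q_k=\frac1p+g_k-\frac1p\sum_jg_j,\qquad h_{g,k}=\frac{[q_k]_+}{\sum_j[q_j]_+},\qquad \mathsf L_a(g,x,c)=\sum_ka_k[q_k(x)]_+ .$$
This is the constrained hinge loss of Lee et al. (2004), with weights $a=\tilde c$ or $a=c$. Let $\mathcal F_{\beta,B}$ be the set of $g$ with $\sum_k\|g_k\|^2\le B^2$ in the Hilbert space of the kernel $e^{\beta(\langle x,x'\rangle-1)}$.

**Theorem 4.1 (Guarantees for the constrained hinge loss).**

*(a) For either choice of weights, every distribution and every $g$,*
$$\mathcal E(h_g)-\mathcal E^*\le\mathbb E\,\mathsf L_a(g)-\inf_{g'\text{ measurable}}\mathbb E\,\mathsf L_a(g').$$

*(b) Let $\rho_1\le\dots\le\rho_p$, $\beta=\max_k2\log(2k)/\rho_k$ and $B=4pe^{4\beta}$. On $\mathscr B(p,\boldsymbol\rho)$, averaged stochastic gradient descent for $\mathsf L_{\tilde c}$ over $\mathcal F_{\beta,B}$ has expected excess deferral loss at most $B\sqrt{p/m}$ after $m$ examples. The class is also learnable to accuracy $\epsilon$ with query complexity $\mathrm{poly}(B,1/\epsilon)$.*

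*(c) Minimizing $\mathsf L_c$ gives a cost-linear algorithm that learns $\mathscr B(p,\rho)$ with complexity $(p/\epsilon)^{O(1/\rho^2)}$.*

The proof is in Appendix E. For equal margins, centering lowers the exponent from $1/\rho^2$ to $1/\rho$. By Theorem 3.2(c), no cost-linear loss or architecture can do the same. The expert-dependent margins enter only through the kernel and the norm bound, so the loss stays consistent.

For two experts no kernel is needed. For an affine function $u$, the loss $|c_1-c_2|\,[1-\operatorname{sign}(c_2-c_1)u(x)]_+$ bounds the centered cost of routing by the sign of $u$. It is convex and vanishes at $u=(f(\cdot,1)-f(\cdot,2))/\rho$. Gradient descent therefore has complexity $\mathrm{poly}(n,1/\rho,1/\epsilon)$, in contrast with Theorem 3.2(d).

### 4.2. An Optimal Algorithm for Gaussian Inputs

For Gaussian inputs we rescale from now on, so that $x\sim N(0,I_n)$ and the margin is $\tau=\rho\sqrt n$.

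**A. Algorithm.** The algorithm maintains a subspace $V$. It places tent functions $\Lambda_a$ on a grid in $V$, and uses the orthonormal Hermite polynomials $H_\alpha$ on $V^\perp$. Appendix F specifies the grid, a degree $\ell$ and a threshold $\theta$.

1. If $n\le r/\sqrt\rho$, set $V=\mathbb R^n$ and go to step 4. Otherwise set $V=\{0\}$.
2. For every expert $k$ and every $W=\Lambda_aH_\alpha$ with $|\alpha|<\ell$, estimate the vector
$$u(k,W)=\mathbb E\big[\tilde c_k\,(xW(x)-\nabla W(x))\big].$$
3. If some estimate is at distance more than $\theta$ from $V$, add it to $V$ and return to step 2.
4. For each grid point $a$, let $k_a$ minimize an estimate of $\mathbb E[\tilde c_k\Lambda_a]$. Route $x$ to $k_a$ with probability $\Lambda_a(x)$, and arbitrarily with any remaining probability.

**B. Guarantees.**

**Theorem 4.2 (Learning guarantee).** *The algorithm learns $\mathscr G(p,r,\rho)$ to accuracy $\epsilon$. Its sample size, number of arithmetic operations and query complexity are at most*
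$$\mathrm{poly}(n,p,1/\epsilon)\,\exp\Big(O\Big(\frac r{\sqrt\rho}\log\frac1\rho\Big)\Big).$$

The proof is in Appendix F. The top score is convex and Lipschitz, so it cannot bend sharply everywhere. Somewhere, possibly far in the Gaussian tail, one expert stays within the margin on a sizable ball, and its centered cost vanishes there. A polynomial of degree $O(r/\sqrt\rho)$ detects this. Hence either that expert is nearly optimal on the whole slice, or its centered cost reveals a new latent direction.

**Theorem 4.3 (Optimality).** *For all sufficiently small $\rho$, all $r\ge1$ and all $p\ge\rho^{-r}$, every statistical query algorithm that learns $\mathscr G(p,r,\rho)$ to accuracy $\rho^r$ has complexity $e^{\Omega(r/\sqrt\rho)}$. This holds in dimension $O(r/\sqrt\rho)$.*

The proof is in Appendix G.

To obtain the first row of Table 1, take $r=\lfloor\log p/\log(1/\rho)\rfloor$ in Theorems 3.2(a) and 4.3, so that $\rho^r\ge1/p$. Theorems 3.3 and 4.2 give the matching upper bounds.

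## 5. Conclusion

Collapse to a dominant expert can be caused by the linearity of the training objective in the costs. In that case, reweighting, expert-dependent margins and richer models do not remove the difficulty. Comparing experts on the same example does help, and for Gaussian inputs of low latent dimension we determined both optimal exponents.

The lower bounds concern statistical query algorithms, and the hard instances use two groups of experts with identical costs within each group. For arbitrary inputs, we have not determined whether unrestricted algorithms can improve on $p^{O(1/\rho)}$.

## Appendix A. Related Work

**Learning to defer.** Mao et al. (2023; 2025) establish consistency and realizable consistency for two-stage surrogates. Liu et al. (2026) study underfitting with many experts. Our bounds concern the effort needed to find a good router, and apply even to losses with ideal consistency properties. Normalizing costs by subtraction is classical (Elkan, 2001), as are risk bounds for cost-sensitive constrained losses (Ávila Pires et al., 2013). The comparator in Theorem 4.1(b) uses a sum of steep functions to imitate a maximum, as in Gärtner et al. (2002).

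**Restricted queries.** Cost-linear queries are the vector analogue of correlational queries (Bshouty & Feldman, 2002). Nonlinear transformations of labels are known to help in Gaussian index models (Damian et al., 2024; 2025). The outer loop of Section 4.2 follows the iterative subspace approach of Diakonikolas et al. (2025a) and Damian et al. (2025). Such methods are governed by the order of the first informative moment. The new ingredient here is a sharp bound on this order in terms of the margin, for any number of experts.

**Hardness under noise.** Chen et al. (2020) connect correlational queries with Massart noise. Diakonikolas & Kane (2022) and Diakonikolas et al. (2025b) prove superpolynomial lower bounds for noisy linear classifiers. Our instances are noiseless, with ties playing the role of noise for a cost-linear learner. We hide a low-dimensional perturbation as in Diakonikolas et al. (2017). The periodic instance in Appendix G is inspired by Bruna et al. (2021) and Tiegel (2024).

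**Learning with margins.** An exponent of $1/\sqrt\rho$ appears for intersections of halfspaces in Klivans & Servedio (2008); see Patel & Vempala (2026) for recent progress. There the label identifies a convex region, whereas an expert may be optimal on a non-convex region. Our cost-linear upper bounds use Gaussian smoothing, in the manner of Klivans et al. (2008), Chandrasekaran et al. (2024) and Koehler & Wu (2025).

## Appendix B. Unequal Margins: Proof of Proposition 3.1

Assume $\rho_1<\rho_2$ and choose $1/2<a<\rho_2/(\rho_1+\rho_2)$. Take a single input, with $c=(1,0)$ with probability $a$ and $c=(0,1)$ otherwise. In terms of $t=f(x,1)-f(x,2)$, the MILD risk is
$$(1-a)\log(1+e^{-t/\rho_1})+a\log(1+e^{t/\rho_2}).$$
This function is strictly convex and coercive. Its derivative at zero is $\frac12(a/\rho_2-(1-a)/\rho_1)<0$. The minimizer therefore selects expert 1, with excess deferral loss $2a-1>0$. ∎

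## Appendix C. Lower Bounds: Proof of Theorem 3.2

### C.1. A general construction

Fix an input distribution and divide the experts into generalists and specialists. Given $\psi:\mathbb R^n\to[-1,2]$, put $\nu=(1-\psi)/2$ and draw the costs at $x$ as follows.

- With probability $[\nu]_+$, specialists have cost 1 and generalists have cost 0.
- With probability $[-\nu]_+$, the reverse holds.
- Otherwise, all costs equal a single fair bit.

Call this distribution $\mathcal D_\psi$. The mean costs at $x$ are $(1+\psi)/4$ for generalists and $(3-\psi)/4$ for specialists. The distribution is separable if some specialist leads all generalists by the margin wherever $\psi>1$, and some generalist leads all specialists by the margin wherever $\psi<1$. We can always increase $p$ by duplicating an expert.

**Lemma C.1.** *Let $\psi$ be random, and suppose that $\Pr_x(\psi(x)=2)\ge4\epsilon$ for every outcome. Suppose also that*
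$$\mathbb E_\psi\big|\mathbb E_x[\psi\phi]\big|\le\delta\le\epsilon/3\qquad\text{for every fixed }\phi:\mathbb R^n\to[-1,1].$$
*Then a cost-linear algorithm that learns every $\mathcal D_\psi$ to accuracy $\epsilon$ has complexity $T\ge\delta^{-1/2}$.*

*Proof.* Fix the algorithm's random bits and answer all queries as for $\psi=0$. The resulting queries and output are independent of $\psi$.

Let $c^+$ be the cost vector favoring specialists and $c^-$ its reverse. By affinity, the error in answering a query $\phi$ is
$$\tfrac14\big|\mathbb E_x[\psi(x)(\phi(x,c^+)-\phi(x,c^-))]\big|,$$
whose mean over $\psi$ is at most $\delta/2$. By Markov's inequality, all answers are valid except with probability $T^2\delta/2$.

Let $h(x)$ be the probability that the output selects a specialist. Its excess loss is
$$\mathbb E[\nu h]+\mathbb E[-\nu]_+\ge-\tfrac12\mathbb E[\psi h]+2\epsilon.$$
This is at most $\epsilon$ with probability at most $\delta/(2\epsilon)\le1/6$. Against the oracle that gives these answers whenever they are valid, success therefore requires $T^2\delta/2+1/6\ge2/3$. ∎

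### C.2. Hiding a pocket

Call $\psi:\mathbb R^r\to\mathbb R$ *high-frequency with weight $A$* if $\psi(z)=\int e^{i\langle\xi,z\rangle}d\sigma(\xi)$, where $\sigma$ is a complex measure supported on $\{\|\xi\|\ge\sqrt n\}$ with total variation at most $A$. Let $G$ be a uniformly random $n\times r$ matrix with orthonormal columns.

**Lemma C.2.** *For such a function $\psi$, for $x\sim N(0,I_n)$ and for $|\phi|\le1$,*
$$\mathbb E_G\big|\mathbb E_x[\psi(G^\top x)\phi(x)]\big|\le2Ae^{-n/16}.$$

*Proof.* It suffices to treat one frequency $\xi$. The vector $\omega=G\xi$ is uniform on a sphere of radius at least $\sqrt n$. Let $\omega'$ be an independent copy. For suitable unit complex numbers $\zeta(\omega)$, Cauchy–Schwarz gives
$$\mathbb E_\omega\big|\mathbb E_x[\phi\,e^{i\langle\omega,x\rangle}]\big|=\mathbb E_x\big[\phi\;\mathbb E_\omega[\zeta(\omega)e^{i\langle\omega,x\rangle}]\big]\le\big(\mathbb E\,e^{-\|\omega-\omega'\|^2/2}\big)^{1/2}.$$
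The cosine of the angle between $\omega$ and $\omega'$ exceeds $1/2$ with probability at most $e^{-n/8}$. Otherwise $\|\omega-\omega'\|^2\ge n$. The last expectation is thus at most $2e^{-n/8}$. ∎

The next lemma uses a Neumann series, as in Donoho & Stark (1989). For a finite set $Z\subset\mathbb R^r$ and $s>0$, let $B_t$ be the set of points within distance $ts$ of $Z$. We use the convention $\hat\kappa(\xi)=\int\kappa(z)e^{-i\langle\xi,z\rangle}dz$.

**Lemma C.3.** *Let $\kappa\in L_2(\mathbb R^r)$ be real, with $0\le\hat\kappa\le1$ and $\hat\kappa(\xi)=1$ for $\|\xi\|\le\sqrt n$. Suppose that*
$$\sup_z\int_{B_{11}}|\kappa(z-y)|\,dy\le\tfrac13.\tag{2}$$
*Then there is a high-frequency function $\psi$ with weight $3\sqrt{11^r|Z|}$ such that*
$$\psi=2\text{ on }B_1,\qquad1\le\psi\le2\text{ on }B_3,\qquad\psi=1\text{ on }B_{10}\setminus B_3,\qquad|\psi|\le1\text{ off }B_3.$$

*Proof.* The map $v\mapsto1_{B_{11}}(\kappa*v)$ has norm at most $1/3$ on $L_\infty(B_{11})$. Hence some $v$ supported on $B_{11}$, with $\|v\|_\infty\le3$, satisfies
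$$\psi_0:=v-\kappa*v=1+1_{B_2}\quad\text{on }B_{11}.$$
Outside $B_{11}$, (2) gives $|\psi_0|\le1$. The transform $\hat\psi_0=(1-\hat\kappa)\hat v$ vanishes for $\|\xi\|\le\sqrt n$, and $\|\psi_0\|_2\le\|v\|_2$.

Let $b$ be the uniform density on the ball of radius $s$, and set $\psi=\psi_0*b$. The pointwise claims follow by averaging. By Plancherel's theorem and Cauchy–Schwarz, the weight is at most $\|\psi_0\|_2\|b\|_2\le3\sqrt{11^r|Z|}$. ∎

### C.3. The four instances

In (a) and (b), the function $\psi$ and the scores are evaluated at $z=G^\top x$. Throughout, $\rho$ is sufficiently small.

**(a) One pocket.** Take $n=\lfloor r/(90\rho)\rfloor$, $Z=\{0\}$ and $s=\tau$. Let $\hat\kappa$ be the indicator of the ball of radius $\sqrt n$. The unit ball in $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$, so
$$\|\kappa\|_\infty\operatorname{vol}(B_{11})\le(11e\rho n/r)^r\le\tfrac13.$$
Thus (2) holds.

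Give a single specialist the constant score $4s$. Give the generalists scores $\langle w,z\rangle$, where $w$ ranges over a $1$-net of the unit sphere. Such a net has at most $3^r$ points, and two points when $r=1$. The best generalist score lies between $\|z\|/2$ and $\|z\|$. If $\psi>1$ then $\|z\|\le3s$, and if $\psi<1$ then $\|z\|>10s$. In both cases the correct group leads by at least $s=\tau$.

The ball $B_1$ contains a cube of half-side $s/\sqrt r\ge\sqrt{\rho/180}$. Its Gaussian mass is therefore at least $(\sqrt\rho/30)^r\ge4\rho^r$. Apply Lemmas C.1 and C.2 with
$$\delta=6\cdot11^{r/2}e^{-n/16}=e^{-\Omega(r/\rho)}.$$

**(b) Many pockets.** Fix a real Schwartz function $\kappa_0$ on $\mathbb R$ with $0\le\hat\kappa_0\le1$ and $\hat\kappa_0=1$ on $[-1,1]$. Let $S=\sup_t\sum_{j\in\mathbb Z}|\kappa_0(t-j)|$ and $\gamma=\min\{1/27,\,1/(66S)\}$. Take
$$n=\lfloor(\gamma/\rho)^{2/3}\rfloor,\quad J=\lfloor\sqrt n\rfloor,\quad Z=\{j/\sqrt n:0\le j<J\},\quad s=\gamma/\sqrt n.$$
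For $\kappa(z)=\sqrt n\,\kappa_0(\sqrt nz)$, the left side of (2) is at most $22\gamma S\le1/3$.

Consider the convex function $\frac1{2J}\sum_t|z-t|$, where $t$ ranges over the $2J$ breakpoints $Z\pm4s$. Use its $2J+1\le\rho^{-1/3}$ affine pieces as scores. The specialists are the pieces active at points of $Z$.

Consecutive slopes differ by $1/J$. Any point with $\psi\ne1$ lies in a piece of the correct group, at distance at least $s$ from every breakpoint. That piece leads by at least $s/J\ge\gamma/n\ge\tau$.

The set $B_1\subset[-1,1]$ has length at least $\gamma$, so its Gaussian mass is at least $\gamma/5$. Apply Lemmas C.1 and C.2 with $\epsilon_0=\gamma/20$ and $\delta=6\sqrt{11J}\,e^{-n/16}$.

**(c) Sparse inputs.** Let $s=\lfloor1/(4\rho^2)\rfloor$ and $q=\lfloor(p-1)/s\rfloor\ge\sqrt p$. Draw $a_1,\dots,a_s$ independently and uniformly from $[q]$, and set $x=s^{-1/2}\sum_ie_{i,a_i}\in\mathbb R^{sq}$. For hidden signs $\pi_i(a)\in\{\pm1\}$, define
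$$\psi(x)=\frac2{|\mathcal I|}\sum_{I\in\mathcal I}\prod_{i\in I}\pi_i(a_i),\qquad\mathcal I=\{I\subseteq[s]:|I|\ge s/4\}.$$
If every $\pi_i(a_i)=1$, then $\psi=2$. Otherwise the sum over all subsets of $[s]$ vanishes, so $|\psi|\le2(2^s-|\mathcal I|)/|\mathcal I|\le1$.

Give one specialist the constant score $1/(2\sqrt s)$. Give generalist $(i,a)$ the score $x_{i,a}$ if $\pi_i(a)=-1$, and zero otherwise. The margin is $1/(2\sqrt s)\ge\rho$.

For independent uniform signs, orthogonality gives
$$\mathbb E_\pi\Big(\mathbb E_x\Big[\phi\prod_{i\in I}\pi_i(a_i)\Big]\Big)^2\le q^{-|I|}.$$
Condition on each $\pi_i$ having at least half its values positive, an event of probability at least $2^{-s}$. Then $\Pr_x(\psi=2)\ge2^{-s}\ge4/p$. Lemma C.1 applies with $\delta=2^{s+1}q^{-s/8}\le p^{-s/32}$.

**(d) Two experts.** Start from (a) with $r=1$ and margin parameter $\sqrt\rho$, so that $s^2=\rho n$. Merge the two generalists. Present the input as $xx^\top/(4n)$ if $\|x\|^2\le4n$. On the remaining event, which has probability at most $e^{-n/2}$, present the zero input and reset $\psi$ to $1$.

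Give the generalist the unit weight $GG^\top$, so that its score is $z^2/(4n)$. Give the specialist the constant score $16s^2/(4n)$. Wherever $\psi\ne1$, the correct expert leads by at least $7s^2/(4n)\ge\rho$.

The pocket has mass at least $\rho^{1/4}/30-e^{-n/2}\ge4\sqrt\rho$, and $\delta$ grows by at most $2e^{-n/2}$. Every query or router on the new inputs is also one on $x$, so Lemma C.1 applies. ∎

## Appendix D. Smoothing: Proof of Theorem 3.3

Let $\tilde x=\lambda x+\sqrt{1-\lambda^2}\,\xi$, with $\xi$ an independent standard Gaussian. Then
$$m_k(\tilde x):=\mathbb E[c_k\mid\tilde x]=\sum_\alpha\lambda^{|\alpha|}\,\mathbb E[c_kH_\alpha(x)]\,H_\alpha(\tilde x).$$
Put $M=\log(8p/\epsilon)$. Truncate the series at degree $D=\lfloor M/(1-\lambda)\rfloor$, or at $D=0$ if $\lambda=0$. The $L_2$ error is at most $\lambda^{D+1}\le\epsilon/(8p)$.

Let $N=\binom{n+D}D$. Clipping $H_\alpha$ at level $K$ changes $\mathbb E[c_kH_\alpha]$ by at most $1/K$. A cost-linear algorithm of complexity $\mathrm{poly}(N,p,1/\epsilon)$ can therefore compute $\hat m_k$ with $\|\hat m_k-m_k\|_2\le\epsilon/(4p)$.

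Route to $\arg\min_k\hat m_k(\tilde x)$. This is within $\epsilon/2$ of every rule based on $\tilde x$. It remains to exhibit such a rule whose score falls $\tau$ or more below the top score at $x$ with probability at most $\epsilon/2$. Write $k^*(x)$ for the top-scoring expert.

*First choice.* Let $1-\lambda=\min\{1,\tau^2/(16M)\}$ and use $k^*(\lambda\tilde x)$. The vector $x-\lambda\tilde x$ is Gaussian with covariance at most $\tau^2I/(8M)$. Some score changes by $\tau/2$ or more with probability at most $2pe^{-M}\le\epsilon/2$. Here $nD\le16M^2/\rho^2$, so
$$N=\sum_j\binom nj\binom Dj\le e^{2\sqrt{nD}}\le e^{8M/\rho}.$$

*Second choice.* Let $1-\lambda=\min\{1,\epsilon\tau/(3\sqrt M)\}$ and use $k=k^*(\tilde x)$. Since $x$ and $\tilde x$ have the same law,
$$\mathbb E\big[\max_jf(x,j)-f(x,k)\big]=(1-\lambda)\,\mathbb E\langle w_k,\tilde x\rangle\le(1-\lambda)\sqrt{2\log p}\le\epsilon\tau/2.$$
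Markov's inequality gives the required probability. Use $\log N\le D\log(e(1+n/D))$ for $1\le D\le n$, and $\log N\le2\sqrt{nD}$ otherwise. In both cases
$$\log N=O(n^{1/3}D^{2/3})=O\big(M(\epsilon\rho)^{-2/3}\big).\qquad∎$$

## Appendix E. Convex Surrogate: Proof of Theorem 4.1

**(a)** Fix $x$. Let $\bar a_k=\mathbb E[a_k\mid x]$ and $a_*=\min_k\bar a_k\ge0$. For either choice of weights, $\bar a_k-a_*$ is the conditional excess cost of expert $k$. Since $\sum_k[q_k]_+\ge\sum_kq_k=1$,
$$\sum_k\bar a_k[q_k]_+-a_*\ \ge\ \sum_k(\bar a_k-a_*)[q_k]_+\ \ge\ \sum_k(\bar a_k-a_*)h_{g,k}.$$
A vertex of the simplex attains the conditional risk $a_*$. Taking expectations proves the claim.

**Optimization.** The loss is convex and $\sqrt p$-Lipschitz in the score vector, and the kernel is at most $1$ on the diagonal. Averaged projected stochastic gradient descent thus has expected suboptimality at most $B\sqrt{p/m}$ over $\mathcal F_{\beta,B}$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14).

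For a query implementation, project onto the top $d$ eigenvectors of the second-moment operator of the kernel features. This operator has trace at most $1$, so projection changes the risk by at most $B\sqrt{p/d}$. Each subgradient then requires $pd$ bounded queries. An error of norm $\eta$ in each subgradient adds $O(B\eta)$ to the guarantee of projected descent (see Feldman et al., 2017). The complexity is $\mathrm{poly}(p,B,1/\epsilon)$, and the queries are affine in $c$ when $a=c$.

It remains to find a good comparator in each case.

**(b)** Let $\pi_k=1/(k(k+1))$ for $k<p$ and $\pi_p=1/p$. These weights sum to one and satisfy $\pi_k\ge1/(2k^2)$, so $\pi_ke^{\beta\rho_k}\ge2$. Define
$$g_j(x)=2pe^{2\beta}\pi_j\Big(e^{\beta f(x,j)}-\sum_k\pi_ke^{\beta f(x,k)}\Big).$$
Then $\sum_jg_j=0$. If $\tilde c_j>0$, then by (1) the inner sum is at least $2e^{\beta f(x,j)}$. Since $f\ge-2$, we get $g_j\le-2p\pi_j\le-1/p$. Hence $\mathsf L_{\tilde c}(g)=0$ almost surely. Each function $e^{\beta f(\cdot,k)}$ has norm at most $e^{2\beta}$, so $\sum_j\|g_j\|\le4pe^{4\beta}=B$.

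**(c)** Take $\beta=8\log(4p/\epsilon)/\rho^2$ and
$$g_k(x)=\Pr_\xi\big(k^*(x+\xi/\sqrt\beta)=k\big),$$
where $\xi$ is standard Gaussian. Then $q=g$. With probability at least $1-\epsilon/2$, the perturbation changes every score by less than $\rho/2$. Thus $\mathbb E\,\mathsf L_c(g)\le\mathcal E^*+\epsilon/2$. By the proof of (a), $\mathcal E^*$ is also the infimum of this surrogate risk.

The functions $\Phi_x(\xi)=\exp(\sqrt\beta\langle\xi,x\rangle-\beta\|x\|^2/2-\beta/2)$ form a feature map of the kernel in Gaussian $L_2$. A change of measure gives
$$g_k(x)=\big\langle e^{\beta/2}1\{k^*(\cdot/\sqrt\beta)=k\},\ \Phi_x\big\rangle.$$
Hence $g\in\mathcal F_{\beta,B}$ with $B=e^{\beta/2}=(4p/\epsilon)^{4/\rho^2}$. ∎

## Appendix F. Optimal Algorithm: Proof of Theorem 4.2

Put $L=r/\sqrt\rho$. Let $\ell=2$ if $\tau\ge4\sqrt r$, and $\ell=2\lceil37L\rceil$ otherwise. In the second case $n<16r/\rho^2$. In both cases, therefore,
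$$N:=\binom{n+\ell}\ell\le(n+1)^2e^{O(L\log(1/\rho))}.$$

### F.1. A polynomial certificate

**Lemma F.1.** *Suppose $n>L$. Let $f_1,\dots,f_p$ be affine functions on $\mathbb R^d$, $d\le r$, with slopes of norm at most $1$. There are an index $k$ and a polynomial $P$ of degree at most $\ell$ such that, under the standard Gaussian measure,*
$$\mathbb EP\ge\tfrac14,\qquad\|P\|_2\le2\cdot3^\ell,\qquad P(z)>0\ \Longrightarrow\ \max_jf_j(z)-f_k(z)\le\tau/2.$$

*Proof.* Write $f_j(z)=\langle w_j,z\rangle+b_j$. For $R>0$, choose $k$ maximizing $b_k+R\|w_k\|^2/2$, and put $z_0=Rw_k$. The identity
$$f_j(z)=b_j+\frac R2\|w_j\|^2+\frac{\|z\|^2-\|z-Rw_j\|^2}{2R}$$
shows that $\max_jf_j(z)-f_k(z)\le\|z-z_0\|^2/(2R)$. Thus the last property holds for every polynomial
$$P=\big(1-\|z-z_0\|^2/s^2\big)\,Q^2\qquad\text{with }s^2\le R\tau.$$
We will choose $R$, $s$ and $Q$ so that $\mathbb EP\ge1/4$ and $\mathbb E|P|\le2$. Gaussian hypercontractivity gives $\|P\|_4\le3^{\ell/2}\|P\|_2$, and Hölder's inequality then gives $\|P\|_2\le3^\ell\|P\|_1$.

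If $\tau\ge4\sqrt r$, take $R=\sqrt r$, $s^2=4r$ and $Q=1$. Both bounds follow from $\mathbb E\|z-z_0\|^2\le2r$.

Otherwise take
$$R=\sqrt L,\qquad\sigma^2=\sqrt\rho/36,\qquad s=6\sigma\sqrt r,\qquad D=\lceil37L\rceil\ge R^2+r/\sigma^2.$$
Since $n>L$, we have $s^2=\rho L\le R\tau$. Let $F^2$ be the density of $N(z_0,\sigma^2I)$ relative to $N(0,I)$, with $F>0$. Write $F=\sum_jF_j$ for its decomposition by Hermite degree. Then $\|F\|_2=1$ and
$$\sum_jj\|F_j\|_2^2=\mathbb E\|\nabla F\|^2=\tfrac14\big(\|z_0\|^2+d(\sigma^{-1}-\sigma)^2\big)\le D/4.$$
Let $X$ be the contraction that multiplies the component of degree $j$ by $[1-j/D]_+$, and set $Q=XF$. Then $\deg Q<D$ and
$$1\ge\|Q\|_2\ge\langle Q,F\rangle\ge3/4.$$

Multiplication by $z_i$ equals $\partial_i+\partial_i^*$. These two operators shift the Hermite degree by one, and consecutive multipliers of $X$ differ by at most $1/D$. Hence
$$\|(z_iX-Xz_i)F\|_2\le\big(\|\partial_iF\|_2+\|\partial_i^*F\|_2\big)/D.$$
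Also $\|\partial_i^*F\|_2^2=\|\partial_iF\|_2^2+1$ and $\mathbb E[\|z-z_0\|^2F^2]=d\sigma^2$. Summing over coordinates with the triangle inequality gives
$$\big(\mathbb E[\|z-z_0\|^2Q^2]\big)^{1/2}\le\sigma\sqrt r+\frac{\sqrt{D/4}+\sqrt{D/4+r}}D\le\sigma\sqrt r+\frac2{\sqrt D}\le\frac s2.$$
Thus $\mathbb EP\ge9/16-1/4\ge1/4$ and $\mathbb E|P|\le5/4$. ∎

### F.2. Parameters

Let $J=\dim V$, and let $x_V$ be the projection of $x$ onto $V$. In orthonormal coordinates on $V$, use the grid of spacing $\Delta=\tau/(8\sqrt J)$ and the tents
$$\Lambda_a(x)=\prod_{i\le J}\big[1-|x_i-a_i|/\Delta\big]_+.$$
For $J=0$, use the single function $1$. The tents sum to one, and $\Lambda_a(x)>0$ implies $\|x_V-a\|\le\tau/8$.

Let $R_0=\sqrt n+\sqrt{2\log(2/\epsilon)}$, so that $\Pr(\|x\|>R_0)\le\epsilon/2$. Retain the grid points with $\|a\|\le R_0+\tau/8$. Comparing volumes bounds their number by $(34(R_0/\tau+1/4))^J$. Since $1+y\le2e^{y^2/2}$ and $J\le n$, this is at most $(80/\rho)^J\cdot2/\epsilon$. We show below that $J\le2L$, so the number of retained points is at most
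$$A=2(80/\rho)^{2L}/\epsilon.$$

We have $\|\nabla\Lambda_a\|\le8\sqrt n/\rho$, $\mathbb E[\|x\|^2H_\alpha^2]=n+2|\alpha|$ and $\mathbb E\|\nabla H_\alpha\|^2=|\alpha|$. Every test function in step 2 therefore satisfies
$$\mathbb E\|xW-\nabla W\|^2\le K^2,\qquad\text{for some }1\le K=O\big(\sqrt{n/\rho^2+\ell}\big).$$
Set
$$\theta=\frac\epsilon{96A\sqrt N\,3^\ell},\qquad\eta=\frac{\theta^2}{4rK}.$$
Estimate each vector in step 2 to Euclidean error $\eta$, and each scalar in step 4 to error $\epsilon/(6A)$.

### F.3. Termination

Let $v\perp U$. The function $\mathbb E[\tilde c_k\mid x]$ is constant in direction $v$, so Gaussian integration by parts gives $\langle v,u(k,W)\rangle=0$. Thus every $u(k,W)$ lies in $U$, whatever the current $V$. In particular, estimation errors do not compound across rounds.

Suppose that $2r$ estimates are added, and form the matrix with these columns. The product of its singular values equals the product of the successive distances in step 3, so it exceeds $\theta^{2r}$. On the other hand, its operator norm is at most $2K\sqrt{2r}$, and it is within $\eta\sqrt{2r}$ of a matrix of rank at most $r$. The product is therefore at most $(4rK\eta)^r=\theta^{2r}$, a contradiction.

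Hence $J<2r$, unless step 1 set $J=n\le L$. In both cases $J\le2L$.

### F.4. Accuracy

We claim that, for every retained point $a$, some $k$ satisfies
$$\mathbb E[\tilde c_k\Lambda_a]\le\epsilon/(6A).\tag{3}$$
If $V=\mathbb R^n$, take the top-scoring expert at $a$. It is within $\tau/4$ of the top on the support of $\Lambda_a$, so the expectation vanishes.

Otherwise $n>L$ and the algorithm stopped in step 3. The coordinates of $u(k,\Lambda_aH_\alpha)$ in $V^\perp$ are $\sqrt{\alpha_i+1}\;\mathbb E[\tilde c_k\Lambda_aH_{\alpha+e_i}]$. Consequently
$$\big|\mathbb E[\tilde c_k\Lambda_aH_\alpha]\big|\le2\theta\qquad\text{for all }k\text{ and }1\le|\alpha|\le\ell.\tag{4}$$

For $z\in V^\perp$, the functions $z\mapsto f(a+z,j)$ have slopes in the projection of $U$ onto $V^\perp$. This projection has dimension at most $r$. Lemma F.1 therefore gives an expert $k$ and a polynomial $P$ on $V^\perp$; if the projection is trivial, take $P=1$.

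Wherever $\Lambda_aP>0$, expert $k$ is within $\tau/2+\tau/4<\tau$ of the top score, so $\tilde c_k=0$. Thus $\tilde c_k\Lambda_aP\le0$ almost surely. Expanding $P$ in Hermite polynomials and using (4),
$$0\ge\mathbb E[\tilde c_k\Lambda_aP]\ge\tfrac14\mathbb E[\tilde c_k\Lambda_a]-4\theta\sqrt N\,3^\ell.$$
This proves (3).

The selected expert therefore satisfies $\mathbb E[\tilde c_{k_a}\Lambda_a]\le\epsilon/(2A)$. Summing over $a$ and adding $\Pr(\|x\|>R_0)$ bounds the excess loss by $\epsilon$.

### F.5. Complexity

The algorithm estimates $O(rnpAN)$ scalar means, each of a variable with second moment at most $K^2$. With fresh examples in each round, Chebyshev's inequality and a union bound show that $\mathrm{poly}(r,n,p,A,N,K,1/\eta)$ examples suffice with probability $2/3$. For statistical queries, clip each variable and rescale; clipping at level $t$ introduces bias at most $K^2/t$. All these quantities, and the number of arithmetic operations, satisfy the stated bound. ∎

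## Appendix G. Optimality: Proof of Theorem 4.3

We use the Conway–Thompson theorem (Milnor & Husemoller, 1973, Chapter II, Theorem 9.5). It implies that, for an absolute constant $0<\gamma\le1$ and every $r$, there is a self-dual lattice $\Gamma_0\subset\mathbb R^r$ whose nonzero vectors have length at least $\gamma\sqrt r$. Set
$$n=\lfloor\gamma^2r/\sqrt\rho\rfloor,\qquad t=2\pi\gamma\sqrt{r/n},\qquad\Gamma=t\Gamma_0,\qquad\lambda=t\gamma\sqrt r.$$
For small $\rho$ we have $n\ge4r$ and $\lambda\le\sqrt n$. Fix a vector $v$ of length $\lambda/2$. Distinct points of $\Gamma\cup(\Gamma+v)$ are at least $\lambda/2$ apart.

**Costs.** Let $B$ be the ball of radius $\lambda/16$ and let $b=(1_B*1_B)/\operatorname{vol}(B)$. Define
$$\psi_+(z)=\sum_{a\in\Gamma}b(z-a),\qquad\psi_-(z)=\psi_+(z-v).$$
These functions take values in $[0,1]$ and have disjoint supports. Their common mean over a period is $\mu=\operatorname{vol}(B)/t^r\ge(\gamma/8)^r$.

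The Fourier coefficients of $\psi_+$ are nonnegative and sum to $\psi_+(0)=1$. Its nonzero frequencies lie in $2\pi\Gamma_0/t$, so they have length at least $\sqrt n$. Thus both functions $\psi_\pm-\mu$ are high-frequency with weight $1$.

Let $z=G^\top x$. There is one expert for each point $a$ of the two cosets with $\|a\|\le2\sqrt n$. By comparing volumes, their number is at most $(1+8\sqrt n/\lambda)^r\le\rho^{-r}$.

Let $c^+$ assign cost 0 to the experts of $\Gamma$ and cost 1 to the others, and let $c^-$ be its reverse. Draw $c^\pm$ with probability $\psi_\pm(z)1\{\|z\|\le\sqrt n\}$. Otherwise set all costs to zero.

**Separability.** Give expert $a$ the score $(\langle a,z\rangle-\|a\|^2/2)/(2\sqrt n)$. Its slope has norm at most $1$, and its bias is at most $1$ in absolute value after undoing the rescaling. Whenever the costs differ, $z$ lies within $\lambda/8$ of an expert with zero cost. That expert leads all others by at least
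$$\frac{(3\lambda/8)^2-(\lambda/8)^2}{4\sqrt n}=\frac{\lambda^2}{32\sqrt n}\ge\rho\sqrt n.$$
The distribution therefore belongs to $\mathscr G(p,r,\rho)$, and $\mathcal E^*=0$.

**Indistinguishability.** Let $\mathcal D_0$ draw $c^+$, $c^-$ and $0$ with probabilities $\mu$, $\mu$ and $1-2\mu$, independently of $x$. We have $\Pr(\|z\|>\sqrt n)\le e^{-n/8}$. By Lemma C.2, the expectation of any fixed query differs from its value under $\mathcal D_0$ by at most $\delta=12e^{-n/16}$ on average over $G$.

Answer queries according to $\mathcal D_0$, as in Lemma C.1. All answers are valid except with probability $T^2\delta$. The resulting router is independent of $G$, and its loss under $\mathcal D_0$ is exactly $\mu$. Its loss is itself the expectation of a query, so its true loss is at most $\rho^r\le\mu/2$ with probability at most $2\delta/\mu$.

Success therefore requires $T^2\delta+2\delta/\mu\ge2/3$, which gives $T=e^{\Omega(r/\sqrt\rho)}$. ∎
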